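# Exact Forward Sampling without the Kalman Gain in Conditional Gaussian Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditional Gaussian nonlinear system (CGNS), hidden trajectories can be sampled forward from the filter or backward from the smoother. We ask whether a single trajectory must reveal which method produced it. We treat real, nonexplosive CGNSs on a finite interval, with locally Lipschitz coefficients and nondegenerate observation noise and prior. We construct an explicit online sampler that has exactly the filter marginals but no innovation term, and whose paths can be continuously differentiable. Given the data, their length has tail $O(\lambda^{-1/2})$, and this order is optimal unless the Kalman gain vanishes identically. When the joint noise is nondegenerate, a variant has a path law equivalent to that of the backward sampler, with a log-likelihood ratio of tail $O(\lambda^{-1/4})$. If the hidden variables enter the observed drift, this exponent is also optimal, and every conditionally Gaussian forward sampler is singular to the backward one. Finally, we characterize when a forward sample can solve the hidden equation with no correction, and show that this fails over long intervals in a triad climate model.

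## 1 Introduction

Many turbulent systems are observed through only a few of their variables, and data assimilation estimates the rest. Filtering does so in real time, while smoothing uses the whole record. Estimates at single times do not describe memory or intermittency, so one also needs sampled trajectories.

For CGNSs, Andreou and Chen [1] give closed formulae for a filter-based forward sampler and a smoother-based backward sampler. They compare the noise amplitudes of these samplers with that of the hidden equation, and read the differences as a hierarchy in the information used. This suggests a question. *Does sampling the filter in real time necessarily leave a signature on each trajectory?*

Earlier work suggests that it does. Exact mean-field filters multiply the data increments by a gain, found by matching terms with the filtering equation [3, 4, 5]. The superposition principle of [8] yields particles of the same form. In the linear case, Taghvaei and Mehta [6] and Abedi and Surace [7] describe large families of exact samplers. Their auxiliary noise is adjustable, but each contains the Kalman gain term. Abedi [9] shows that path regularity with a finite moment of order $p>1$ is inherited by the marginals. Since the filter mean is as rough as a Wiener path, the samples would seem to be rough too.

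This paper shows that the signature can be removed, and determines the order of the cost.

1. The Kalman gain can be replaced by any continuous data-adapted matrix, including zero, while the filter marginals stay exact. The replacement forces a heavy-tailed drift, with sharp exponent $1/2$.
2. For nondegenerate joint noise, forward and backward samples can have equivalent path laws. When the observed drift depends on the hidden state, the sharp tail exponent of the log-likelihood ratio is $1/4$.
3. A forward sample can solve the hidden equation exactly if and only if the covariance rate of the filter update never exceeds that of the hidden noise. Otherwise the exponent $1/2$ returns.

The lower bounds assume no linear, Markovian or causal structure. The construction combines a Gaussian mixture identity with the pursuit rule of Lifshits and Setterqvist [11]. Its use of a randomly chosen scale is similar in spirit to the debiasing of Rhee and Glynn [12]. The third result is closest to the perceptual Kalman filters of Freirich, Michaeli and Meir [10], which impose the signal's path law and minimize the error without requiring the filter marginals.

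Section 2 sets up the framework, and Section 3 states the results. Section 4 treats the triad model of [1], and Section 5 concludes. The Appendix contains the proofs of the theorems.

## 2 The Modeling Framework

### 2.1 The System and Its Filter

For $t\in[0,T]$ with $T<\infty$, let the observed $x_t\in\mathbb R^k$ and the hidden $y_t\in\mathbb R^l$ satisfy

$$dx=(\Lambda^xy+f^x)\,dt+\Sigma^xdW,\qquad dy=(\Lambda^yy+f^y)\,dt+\Sigma^ydW.$$

Put $S=\Sigma^x(\Sigma^x)^\top$, $Q=\Sigma^y(\Sigma^y)^\top$ and $C=\Sigma^y(\Sigma^x)^\top$. The following conditions hold throughout.

**(1)** All coefficients are locally Lipschitz functions of $(t,x_t)$, and the solution does not explode.

**(2)** $S\succ0$ everywhere.

**(3)** $x_0$ is deterministic, and $y_0\sim\mathcal N(\mu_0,R_0)$ is independent of $W$, with $R_0\succ0$.

As in [1], define

$$A=\Lambda^y-CS^{-1}\Lambda^x,\qquad B=Q-CS^{-1}C^\top,\qquad \Gamma=(\Lambda^x)^\top S^{-1}\Lambda^x.$$

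The joint noise is nondegenerate precisely when $B\succ0$.

Let $\mathcal F_t^x$ be the observation filtration. Given $\mathcal F_t^x$, the law of $y_t$ is $\mathcal N(\mu_t,R_t)$, where $R_t\succ0$ and

$$d\mu=(\Lambda^y\mu+f^y)\,dt+K\,d\nu,\qquad \dot R=\Lambda^yR+R(\Lambda^y)^\top+Q-KK^\top. \tag{2.1}$$

Here $K=(C+R(\Lambda^x)^\top)S^{-1/2}$ is the normalized Kalman gain. The innovation $d\nu=S^{-1/2}(dx-(\Lambda^x\mu+f^x)dt)$ is an $\mathcal F^x_t$-Wiener process. For bounded Lipschitz coefficients and uniformly positive $S$, these facts are in [2, Chapter 12, Theorems 12.6–12.7]. They extend to (1)–(3) by composing the coefficients with the projection onto a large ball, which changes nothing before $x$ leaves that ball.

### 2.2 Sampling Procedures and Notation

We write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $\mathcal F_T^x$. The letter $c$ denotes an a.s. finite constant that may depend on the observed path. The total variation of a path $U$ is $\operatorname{Len}(U)$.

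**Definition 2.1 (Forward Sampler).** A continuous process $\hat y$, defined jointly with $x$, is *calibrated* if $\hat y_t\sim\mathcal N(\mu_t,R_t)$ under $\mathbb P_x$ for every $t$. It is a *forward sampler* if, in addition, $\hat y_t$ depends only on $x_{[0,t]}$ and on randomness independent of $(x,y)$.

The forward sampler of [1, Theorem 3.1] is $\mu+z$, where

$$dz=(A-R\Gamma)z\,dt+(B+R\Gamma R)^{1/2}d\widetilde W,\qquad z_0\sim\mathcal N(0,R_0). \tag{2.2}$$

Throughout, $\widetilde W$ is a Wiener process independent of $x$.

Subtracting (2.1) from the backward formula [1, Theorem 3.3] shows that a backward sample is $\mu+e$, where

$$e_t=e_T-\int_t^TFe\,ds+M_T-M_t-\int_t^TB^{1/2}d\widetilde W. \tag{2.3}$$

Here $F=A+BR^{-1}$ and $M_t=\int_0^tR(\Lambda^x)^\top S^{-1/2}d\nu$. Under $\mathbb P_x$, the vector $e_T\sim\mathcal N(0,R_T)$ is independent of $\widetilde W$. Let $\gamma$ be the Gaussian law of $\mu+e$ under $\mathbb P_x$. It represents the posterior of the hidden path, although the proofs use only (2.3).

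A nonnegative variable $V$ obeys the *square-root lower bound* if

$$\liminf_{\lambda\to\infty}\lambda^{-1/2}\,\mathbb E_x[V\wedge\lambda]>0. \tag{2.4}$$

This excludes $\mathbb P_x(V>\lambda)=o(\lambda^{-1/2})$. By dominated convergence, it also forces $\mathbb E_x\sqrt V=\infty$.

## 3 Exact Forward Sampling Procedures

### 3.1 Sampling with an Arbitrary Gain

Let $\Theta$ and $D$ be continuous $\mathcal F_t^x$-adapted matrices of sizes $l\times k$ and $l\times l$. Set

$$L=(R/2)^{1/2},\qquad N_t=\int_0^tL^{-1}(K-\Theta)\,d\nu .$$

Let $\varphi$ be the standard normal density. For $|\beta|\le1$, let $G_\beta$ be the quantile function of the positive probability density

$$q_\beta(s)=\tfrac12(1+s^2-\beta s)\varphi(s).$$

We build a process $\zeta$ coordinate by coordinate, with independent draws. The coordinate index is dropped in the next three steps, and $\alpha=d\langle N\rangle/dt$.

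1. For $n\ge0$, put $\kappa_n=3\pi2^{n-1}$ and define
$$\dot m^n=\alpha\kappa_n\tan\big(\kappa_n(N-m^n)\big),\qquad m_0^n=0. \tag{3.1}$$
Lemma 6.2 shows that $|m^n-N|<2^{-n}/3$.

2. At time zero, draw $\varepsilon\in(0,1)$ with density $2(1-\varepsilon)$ and an independent uniform $w\in(0,1)$. We call these the *labels*. Choose $n$ with $2^{-n-1}<\varepsilon\le2^{-n}$.

3. Put $\beta_t=2^{n+1}(m^n_t-m^{n+1}_t)\in[-1,1]$ and
$$\zeta_t=m_t^n-(2^{-n}-\varepsilon)\beta_t+(1-\varepsilon)G_{\beta_t}(w). \tag{3.2}$$

Only two of the equations (3.1) have to be solved for each coordinate. Finally, take $\eta_0\sim\mathcal N(0,I)$ and $\widetilde W$ independent of each other and of everything above, and define

$$d\eta=-\tfrac12L^{-1}DD^\top L^{-1}\eta\,dt+L^{-1}D\,d\widetilde W,\qquad \hat y=\mu+L(\eta+\zeta-N). \tag{3.3}$$

**Theorem 3.1 (Forward Sampling with an Arbitrary Gain).**

**(a)** The process (3.3) is a forward sampler. It satisfies
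$$d\hat y=u\,dt+\Theta\,d\nu+D\,d\widetilde W$$
with a continuous adapted drift $u$, and
$$\mathbb P_x\big(\|u\|_{L^2[0,T]}>\lambda\big)\le c\lambda^{-1/2}\qquad(\lambda>0).$$
In particular, $\Theta=0$ and $D=0$ give a forward sampler with $C^1$ paths.

**(b)** Let $\hat y=U+\int\Theta\,d\nu+\int D\,d\widetilde W$ be any calibrated process. Almost surely on the event $\{\Theta\not\equiv K\}$, the variable $\operatorname{Len}(U)$ obeys (2.4).

The proof is in Appendix 6.2. Among gains that depend only on the data, a moment of order $1/2$ on the accumulated drift therefore forces the Kalman gain, and no lower moment does.

### 3.2 Comparison of Forward and Backward Samples

The choice $\Theta=CS^{-1/2}$, $D=B^{1/2}$ reproduces both the quadratic variation of $y$ and its covariation with $x$. The next theorem shows that it reproduces every almost sure property of backward samples. For a calibrated process, let $\rho$ be its path law under $\mathbb P_x$.

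**Theorem 3.2 (Equivalence of Forward and Backward Sampling).** Assume $B\succ0$ everywhere, and let $\mathcal I=\{\Lambda^x(t,x_t)\ne0\text{ for some }t\}$.

**(a)** For the sampler (3.3) with $\Theta=CS^{-1/2}$ and $D=B^{1/2}$, the laws $\rho$ and $\gamma$ are a.s. equivalent, and
$$\rho\Big(\log\frac{d\rho}{d\gamma}>\lambda\Big)\le c\lambda^{-1/4}\qquad(\lambda>0).$$

**(b)** For every calibrated process, a.s. on $\mathcal I$,
$$\rho\ll\gamma\quad\Longrightarrow\quad\int\Big(\log_+\frac{d\rho}{d\gamma}\Big)^{1/4}d\rho=\infty .$$

**(c)** If a calibrated process is Gaussian under $\mathbb P_x$, then $\rho\perp\gamma$ a.s. on $\mathcal I$. This applies to (2.2).

The proof is in Appendix 6.3. On $\mathcal I$, the data and one trajectory suffice to distinguish (2.2) from (2.3) without error. No error-free test exists for the sampler in (a). Although the filter and the smoother are both Gaussian, only a non-Gaussian sampler can achieve this, and its relative entropy must be infinite.

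### 3.3 Consistency with the Hidden Dynamics

A weaker goal is to solve the hidden equation while allowing its noise to depend on the data in any way. Call a continuous process $Y$, defined jointly with $x$, a *model run* if

$$Y_t-Y_0-\int_0^t(\Lambda^yY+f^y)\,ds \tag{3.4}$$

is a local martingale with bracket $\int_0^tQ\,ds$ in some filtration. The coefficients are evaluated along the observed path. Define

$$\operatorname{dist}(\hat y,Y)=|\hat y_0-Y_0|+\operatorname{Len}(\hat y-Y),\qquad \mathcal E=\{K_tK_t^\top\not\preceq Q_t\text{ for some }t\}.$$

**Theorem 3.3 (Dichotomy for Dynamical Consistency).**

**(a)** If $\mathbb P(\mathcal E)=0$, then
$$d\hat y=(\Lambda^y\hat y+f^y)\,dt+K\,d\nu+(Q-KK^\top)^{1/2}d\widetilde W, \tag{3.5}$$
started from an independent $\mathcal N(\mu_0,R_0)$ draw, is both a forward sampler and a model run.

**(b)** For every calibrated $\hat y$ and every model run $Y$, the variable $\operatorname{dist}(\hat y,Y)$ obeys (2.4) a.s. on $\mathcal E$.

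**(c)** There always exist a forward sampler and a model run with $\mathbb P_x(\operatorname{dist}(\hat y,Y)>\lambda)\le c\lambda^{-1/2}$.

**(d)** If $\Lambda^y,f^y,Q$ do not depend on $x$, a forward sampler with the path law of $y$ exists if and only if $\mathbb P(\mathcal E)=0$.

The proof is in Appendix 6.4. For linear systems with independent noises, (3.5) belongs to the family in [6] and has a discrete-time analogue in [10]. The new content is the converse and its sharp quantitative form.

The criterion can hold in nonlinear systems. Take the scalar system $dy=-ay\,dt+dW_2$, $dx=h(x)y\,dt+dW_1$, with $a>0$ and $0\le h_-\le|h|\le h_+$. Put $b=a+(a^2+h_-^2)^{1/2}$. If $R_0\le1/b$, then (2.1) keeps $R\le1/b$, so $\mathbb P(\mathcal E)=0$ whenever $h_+\le b$.

## 4 Case Study: A Physics-Constrained Triad Model

Consider the model of [1, Section 4.1] with the parameters used there, $x=u_1$ and $y=(u_2,u_3)^\top$. Its coefficients give

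$$\Lambda^y=\begin{pmatrix}-1.2&2\\-2&-0.5\end{pmatrix},\qquad Q=\begin{pmatrix}1.44&0\\0&0.64\end{pmatrix},\qquad \Lambda^x=\tfrac{1+x}2(1,1),$$

$$C=\tfrac{1-x}2(1.2,\,1.28)^\top,\qquad S=0.25+0.89(1-x)^2 .$$

The quadratic terms conserve energy, the cubic term dissipates it, and the noise grows linearly. Hence there is no explosion, and second moments are bounded on $[0,T]$. The full noise matrix is invertible, so $B\succ0$. Since $x$ is a.s. nonconstant, $\mathbb P(\mathcal I)=1$, and all parts of Theorem 3.2 apply.

**Proposition 4.1 (Obstruction in the Triad Model).** For any initial condition satisfying (3) and all sufficiently large $T$, we have $\mathbb P(\mathcal E)>0$. No calibrated process is then a model run, and none has the path law of $(u_2,u_3)$.

*Proof.* While $x=-1$, the covariance equation reads $\dot R=\Lambda^yR+R(\Lambda^y)^\top+B$, with

$$B=\frac1{3.81}\begin{pmatrix}4.0464&-1.536\\-1.536&0.8\end{pmatrix}.$$

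Since $\Lambda^y$ is stable, $R$ tends to the equilibrium $R^*$. Solving gives $R^*_{12}=-99.24/1489.71$ and $R^*_{22}=B_{22}-4R^*_{12}$, so $R^*_{12}+R^*_{22}>0.409$.

At $x=1$, the second coordinate of the gain is $K_2=2(R_{12}+R_{22})$. A path that rests at $-1$ for long enough and then moves quickly to $1$ therefore ends with $K_2>0.81>0.8=\sqrt{Q_{22}}$. This persists on a uniform neighborhood of the path, since $R$ depends continuously on it. The neighborhood has positive probability by the support theorem for nondegenerate diffusions. Thus $\mathbb P(\mathcal E)>0$, and Theorem 3.3(b) excludes model runs.

For the last claim, choose a rational interval $J$ on which $K_2>0.8$ with positive probability, and use the notation (6.1). The drift of $u_3$ is integrable. If $\hat y$ has the law of $y$, its second coordinate therefore satisfies $\|\hat y^{(2)}\|_n\to0.8\sqrt{2/\pi}\,|J|$ in $L^1$. Calibration gives $\|\mu^{(2)}\|_n\le\mathbb E_x\|\hat y^{(2)}\|_n$. By Lemma 6.3, the left side tends to $\sqrt{2/\pi}\int_J|K_2|\,dt$, a contradiction. ∎

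The obstruction comes from intermittency: a rapid excursion after an uninformative spell moves the filter faster than the hidden noise allows.

## 5 Conclusion

Under (1)–(3), exact real-time sampling does not dictate the gain, the noise amplitude or the roughness of a trajectory. With nondegenerate joint noise, forward samples can even share all almost sure properties of backward samples. The restriction imposed by the filter marginals appears instead in the tails, through the exponents $1/2$ and $1/4$.

These tails make the sampler stiff for rare labels, and we claim no numerical advantage for it. The optimal constants remain open. So does a full criterion for matching the path law of $y$ when $x$ feeds back into the hidden equation.

## 6 Appendix

### 6.1 Preliminary Lemmas

The first lemma assembles an exact Gaussian from pieces that use only approximations to its mean.

**Lemma 6.1 (Gaussian Mixture Identity).** Let $m:[0,1]\to\mathbb R$ be 1-Lipschitz, and let $\varepsilon,w$ be labels as in Section 3.1. Then
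$$m(\varepsilon)+(1-\varepsilon)G_{m'(\varepsilon)}(w)\sim\mathcal N(m(0),1).$$
Moreover, $G_\beta(w)$ is smooth in $\beta$, with $|\partial_\beta G_\beta(w)|\le4/3$.

*Proof.* Fix $z\in\mathbb R$. Put $s=(z-m(\varepsilon))/(1-\varepsilon)$ and $h(\varepsilon)=(1-\varepsilon)\varphi(s)$. The function $h$ is locally Lipschitz on $[0,1)$ and tends to zero at $1$. Since $\partial_\varepsilon s=(s-m')/(1-\varepsilon)$ a.e.,
$$-h'(\varepsilon)=(1+s^2-m's)\varphi(s)=2q_{m'}(s).$$
The density of the mixture at $z$ is therefore
$$\int_0^12(1-\varepsilon)\frac{q_{m'}(s)}{1-\varepsilon}\,d\varepsilon=h(0)=\varphi(z-m(0)).$$

The distribution function of $q_\beta$ is $\int_{-\infty}^s\varphi-\frac12(s-\beta)\varphi(s)$. Implicit differentiation gives $\partial_\beta G=-(1+G^2-\beta G)^{-1}$, and $1+G^2-\beta G\ge3/4$. ∎

The second lemma supplies those approximations online. The tangent rule is taken from [11].

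**Lemma 6.2 (Pursuit of a Martingale).** Almost surely, every equation (3.1) has an adapted $C^1$ solution on $[0,T]$, with
$$|m^n-N|<2^{-n}/3,\qquad\|\dot m^n\|_{L^2}\le c\,2^n,$$
where $c$ does not depend on $n$.

*Proof.* Put $r=N-m^n$. The equation has a unique adapted solution until the time $\tau$ at which $|r|$ reaches $\pi/(2\kappa_n)=2^{-n}/3$. The function $\Psi(r)=-\log\cos(\kappa_nr)\ge0$ satisfies $\Psi''=\kappa_n^2+(\Psi')^2$, and $\dot m^n=\alpha\Psi'(r)$. With $Z=\int\Psi'(r)\,dN$, Itô's formula gives, for $t<\tau$,
$$\Psi(r_t)=Z_t-\tfrac12\langle Z\rangle_t+\tfrac12\kappa_n^2\langle N\rangle_t .$$

Let $\Xi_n=\sup_{t<\tau}(Z_t-\langle Z\rangle_t/4)$. The maximal inequality for the nonnegative local martingale $\exp(Z/2-\langle Z\rangle/8)$ gives $\mathbb P(\Xi_n>a)\le e^{-a/2}$. Hence
$$\Psi(r_t)+\tfrac14\langle Z\rangle_t\le\Xi_n+\tfrac12\kappa_n^2\langle N\rangle_T<\infty,$$
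so the boundary is never reached. By Borel–Cantelli, $\Xi_n\le n$ for all large $n$. Therefore $\int(\dot m^n)^2dt=\int\alpha\,d\langle Z\rangle\le c4^n$. ∎

The remaining two lemmas give the lower bounds. Divide an interval $J$ into $2^n$ equal parts of length $\delta$. Write $\Delta_if$ for the increments of $f$, and set

$$\|f\|_n=\sqrt\delta\,\sum_i|\Delta_if|. \tag{6.1}$$

This seminorm tends to zero on paths of finite length.

**Lemma 6.3 (Normalized First Variation).** Let $Z$ be a real continuous local martingale in some filtration, with bracket $\int\sigma^2dt$. Suppose $\sigma\ge0$ is $\mathcal F_T^x$-measurable and a.s. $1/3$-Hölder. Then, a.s.,
$$\mathbb E_x\|Z\|_n\to\sqrt{2/\pi}\int_J\sigma\,dt,\qquad\sup_n\mathbb E_x\sum_i|\Delta_iZ|^2<\infty .$$

*Proof.* The bracket determines $\sigma$, so $\sigma$ is adapted to the augmented filtration. On an extension, $dZ=\sigma\,dW'$ for a Wiener process $W'$.

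Suppose first that $\sigma_0$ plus the Hölder seminorm of $\sigma$ is at most a deterministic constant $b$. Then $\Delta_iZ-\sigma_{t_i}\Delta_iW'$ has $L^2$ norm at most $b\delta^{5/6}$. The two sums
$$\sqrt\delta\sum_i\sigma_{t_i}\big(|\Delta_iW'|-\sqrt{2\delta/\pi}\big),\qquad\sum_i\sigma_{t_i}^2\big(|\Delta_iW'|^2-\delta\big)$$
consist of martingale differences and have variance $O(\delta)$. Hence $\|Z\|_n-\sqrt{2/\pi}\int_J\sigma$ and $\sum|\Delta_iZ|^2-\int_J\sigma^2$ are $O(\delta^{1/3})$ in $L^1$. These errors are summable in $n$, so their conditional expectations tend to zero a.s.

In general, freeze $\sigma$ when this Hölder bound first fails, and set it to zero if $\sigma_0>b$. This leaves $Z$ unchanged on $\mathcal F^x_T$-measurable events whose probabilities tend to one as $b\to\infty$. ∎

**Lemma 6.4 (Square-Root Law).** On any probability space, let $X=Z+U$, where all three are real continuous processes on $J$. Suppose that:

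- $X_t\sim\mathcal N(m_t,s_t^2)$, where $m$ is continuous, $s$ is Lipschitz, and $\sup_n\|m\|_n<\infty$;
- $Z$ starts at zero, and $b:=\sup_n\mathbb E\sum_i|\Delta_iZ|^2<\infty$;
- $\theta:=\liminf_n\|m-\mathbb EZ\|_n>0$.

Then $\liminf_{\lambda\to\infty}\lambda^{-1/2}\,\mathbb E[\operatorname{Len}(U)\wedge\lambda]>0$.

*Proof.* Let $\chi$ be the projection onto $[-a,a]$, and put $\psi(z)=z-\chi(z)$. Both functions are 1-Lipschitz. For a standard normal $\xi$, let
$$p=\mathbb P\big(\sup|m|+|\xi|\sup|s|>a/2\big).$$
We have $m_t-\mathbb E\chi(X_t)=\mathbb E\psi(m_t+s_t\xi)$, and the integrand vanishes outside the event defining $p$. Thus
$$\|m-\mathbb E\chi(X)\|_n\le p\|m\|_n+O(\sqrt\delta).$$

Next, insert the intermediate point $X_{t_i}+\Delta_iZ$ to obtain
$$\begin{aligned}|\Delta_i\chi(X)-\Delta_iZ|&\le(|\Delta_iU|\wedge2a)+|\psi(X_{t_i}+\Delta_iZ)-\psi(X_{t_i})|\\&\le(|\Delta_iU|\wedge2a)+|\Delta_iZ|\,\mathbf 1_{\{|X_{t_i}|>a/2\}}+\tfrac2a|\Delta_iZ|^2 .\end{aligned}$$
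Sum over $i$, take expectations, and apply Cauchy–Schwarz to the middle term. With $\lambda_n=2a|J|/\delta$, the two estimates give
$$\|m-\mathbb EZ\|_n\le p\|m\|_n+\sqrt{pb|J|}+\sqrt\delta\;\mathbb E[\operatorname{Len}(U)\wedge\lambda_n]+O(\sqrt\delta).$$

Fix $a$ so large that the first two terms total at most $\theta/2$ for all $n$. This proves the claim along $\lambda_n$. Monotonicity and $\lambda_{n+1}=2\lambda_n$ give it for all $\lambda\to\infty$. ∎

### 6.2 Proof of Theorem 3.1

**(a)** Fix $x$, a time $t$ and a coordinate. Let $m(\cdot)$ interpolate linearly between the values $m(2^{-n})=m_t^n$, with $m(0)=N_t$. By Lemma 6.2, it is continuous at zero and its slopes have absolute value at most
$$2^{n+1}\big(2^{-n}+2^{-n-1}\big)/3=1 .$$
Formula (3.2) is the mixture of Lemma 6.1 for this $m$. Hence, under $\mathbb P_x$, the vector $\zeta_t-N_t$ is $\mathcal N(0,I)$.

Under $\mathbb P_x$, the process $\eta$ is centered Gaussian and independent of $\zeta$. Its covariance equation has the constant solution $I$. So $\hat y_t$ is Gaussian with mean $\mu_t$ and covariance $2L_t^2=R_t$. Every ingredient is nonanticipative, so $\hat y$ is a forward sampler.

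Both $L$ and $\zeta$ are $C^1$. Differentiating (3.3) gives the stated equation, with
$$u=\Lambda^y\mu+f^y+\dot L(\eta+\zeta-N)-\tfrac12DD^\top L^{-1}\eta+L\dot\zeta .$$
In each coordinate, Lemmas 6.1 and 6.2 give
$$\|\dot\zeta\|_{L^2}\le\|\dot m^n\|_{L^2}+2\|\dot\beta\|_{L^2}\le c4^n\le c\varepsilon^{-2}.$$
Let $\varepsilon_*$ be the smallest of the $l$ labels $\varepsilon$. Its density is at most $2l$, and
$$\|\zeta\|_{H^1}\le c(|\zeta_0|+\varepsilon_*^{-2}),\qquad \|u\|_{L^2}\le c\big(\sup|\eta|+|\zeta_0|+\varepsilon_*^{-2}\big). \tag{6.2}$$
The variables $\sup|\eta|$ and $|\zeta_0|$ have finite conditional means, while $\mathbb P_x(\varepsilon_*^{-2}>\lambda)\le2l\lambda^{-1/2}$. The tail bound follows.

**(b)** Under $\mathbb P_x$, apply Lemma 6.4 on $[0,T]$ to one coordinate of $X=\hat y-\int\Theta\,d\nu$ and of $Z=\int D\,d\widetilde W$. The process $Z$ is centered, with $\mathbb E_x\sum|\Delta_iZ|^2\le\int\operatorname{tr}(DD^\top)dt$. The standard deviation of $X$ is $C^1$. Its mean $m$ is a $C^1$ path plus the corresponding coordinate $M'$ of $\int(K-\Theta)d\nu$.

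It remains to show that $\sup_n\|M'\|_n<\infty$, and that $\liminf_n\|M'\|_n>0$ when $\langle M'\rangle_T>0$. Since $\Theta$ is only continuous, we check this directly. By stopping, assume that $d\langle M'\rangle/dt$ is bounded by a deterministic constant. For $j=2,4$, center each term of $\delta^{1-j/2}\sum_i|\Delta_iM'|^j$ at its conditional mean given $\mathcal F^x_{t_i}$. By the Burkholder–Davis–Gundy inequality, the centered sums have variance $O(\delta)$, and the sums of conditional means are bounded. The same variance bound holds for $\sum_i(|\Delta_iM'|^2-\Delta_i\langle M'\rangle)$. Borel–Cantelli then gives, a.s.,
$$\sum_i|\Delta_iM'|^2\to\langle M'\rangle_T,\qquad\sup_n\delta^{-1}\sum_i|\Delta_iM'|^4<\infty.$$
Cauchy–Schwarz bounds $\|M'\|_n$ from above. Hölder's inequality,
$$\sum_i|\Delta_iM'|^2\le\|M'\|_n^{2/3}\Big(\delta^{-1}\sum_i|\Delta_iM'|^4\Big)^{1/3},$$
bounds it from below. On $\{\Theta\not\equiv K\}$, some coordinate has $\langle M'\rangle_T>0$, and Lemma 6.4 gives (2.4). ∎

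### 6.3 Proof of Theorem 3.2

We use three facts about a Gaussian measure $\gamma$ on a separable Banach space, with Cameron–Martin space $H$. Write $\operatorname{KL}$ for relative entropy.

- **Feldman–Hájek** [13]. Another Gaussian measure is either singular to $\gamma$ or equivalent to it. In the second case its relative entropy is finite.
- **Cameron–Martin** [13]. Suppose the centered versions of a Gaussian $\rho$ and of $\gamma$ are equivalent, and the means differ by $h\in H$. Then $\rho\sim\gamma$, and $\operatorname{KL}(\rho|\gamma)$ equals the relative entropy of the centered versions plus $|h|_H^2/2$.
- **Talagrand's inequality** [14, 15]. Any probability measure $\rho$ of finite relative entropy has a coupling $(X,Y)$ with $\gamma$ such that $\mathbb E|X-Y|_H^2\le2\operatorname{KL}(\rho|\gamma)$.

Fix the observed path outside a null set. By (2.3), $H=H^1([0,T];\mathbb R^l)$, with
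$$|h|_H^2=|R_T^{-1/2}h_T|^2+\int_0^T|B^{-1/2}(\dot h-Fh)|^2dt .$$
This norm is equivalent to the usual one by Grönwall's inequality.

**(a)** *Equivalence.* Let $\mathbb W$ be the $\sigma$-finite law of $a+\int_0^\cdot B^{1/2}d\widetilde W$, with $a$ distributed by Lebesgue measure. By translation invariance, it is also the law of $a-\int_\cdot^TB^{1/2}d\widetilde W$.

Write $\bar e=\mathbb E_xe$. Both $L\eta$ and $e-\bar e$ solve linear equations with bounded coefficients and noise matrix $B^{1/2}$. The first runs forward and the second backward, each from a nondegenerate Gaussian. Girsanov's theorem, applied in the corresponding direction, shows that both laws are equivalent to $\mathbb W$, and hence to each other.

Given the collection $\omega$ of labels, $\hat y$ has a Gaussian law $\rho_\omega$ with centered part $L\eta$. Its mean differs from that of $\gamma$ by
$$h=L\zeta-(LN-M)-(\bar e+M).$$
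For our choice of $\Theta$ we have $dN=L^{-1}dM$, so $LN-M$ is $C^1$. By (2.3), $\bar e+M$ is also $C^1$. Thus $h\in H$ and $\rho_\omega\sim\gamma$. By (6.2),
$$\operatorname{KL}(\rho_\omega|\gamma)\le c\big(|\zeta_0|^2+\varepsilon_*^{-4}\big). \tag{6.3}$$
Averaging over $\omega$ gives $\rho\sim\gamma$.

*Tail bound.* For $s\in(0,1)$, split $\rho=\rho'+\rho''$ according to whether $\varepsilon_*\ge s$ or $\varepsilon_*<s$. Let $g=g'+g''$ be the densities with respect to $\gamma$. The mass of $\rho''$ is at most $2ls$, and so $\rho'(g'<g'')\le2ls$ as well.

The function $z\log_+z$ is convex, vanishes at zero, and is at most $z\log z+1$. Jensen's inequality and (6.3) give $\int g'\log_+g'\,d\gamma\le cs^{-3}$. For $\lambda\ge2$, therefore,
$$\rho(g>e^\lambda)\le2ls+\rho'(g'<g'')+\rho'(g'>e^\lambda/2)\le4ls+\frac{cs^{-3}}{\lambda-\log2}.$$
Take $s=\lambda^{-1/4}$, and enlarge $c$ to cover $\lambda<2$.

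**(b)** Suppose $g=d\rho/d\gamma$ satisfies $\int(\log_+g)^{1/4}d\rho<\infty$. Put
$$E_0=\{\log g\le1\},\qquad E_j=\{2^{j-1}<\log g\le2^j\}\quad(j\ge1),\qquad p_j=\rho(E_j).$$
Then $\sum p_j2^{j/4}<\infty$. For $p_j>0$, the law $\rho(\cdot\,|E_j)$ has relative entropy at most $2^j+\log(1/p_j)$. Couple it with $\gamma$ by Talagrand's inequality, and mix these couplings with weights $p_j$. This gives $X\sim\rho$ and $Y\sim\gamma$ with
$$\mathbb E|X-Y|_H^{1/2}\le\sum_jp_j\big(2^{j+1}+2\log(1/p_j)\big)^{1/4}<\infty .$$
The sum converges because $p_j\log^{1/4}(1/p_j)$ is at most $p_j2^{j/4}$ when $p_j\ge e^{-2^j}$, and at most $ce^{-2^{j-1}}$ otherwise.

Put $e=Y-\mu$ and
$$Z_t=e_t-e_0+M_t-\int_0^tFe\,ds,\qquad U_t=X_t-Y_t+e_0+\int_0^tFe\,ds .$$
By (2.3), $Z$ has the law of $\int B^{1/2}d\widetilde W$, so it is centered. The process $Z+U=X-\mu+M$ has marginals $\mathcal N(M_t,R_t)$. Also,
$$\operatorname{Len}(U)\le c|X-Y|_H+\int_0^T|Fe|\,dt,$$
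so $\mathbb E\sqrt{\operatorname{Len}(U)}<\infty$.

The integrand of $M$ is $1/3$-Hölder by (1)–(2), and it is not identically zero on $\mathcal I$. By Lemma 6.3, some coordinate of $M$ has $\|\cdot\|_n$ converging to a positive limit. This contradicts Lemma 6.4.

**(c)** A Gaussian $\rho$ that is not singular to $\gamma$ has finite relative entropy, which (b) forbids on $\mathcal I$. ∎

### 6.4 Proof of Theorem 3.3

**(a)** The residual $z=\hat y-\mu$ solves
$$dz=\Lambda^yz\,dt+(Q-KK^\top)^{1/2}d\widetilde W.$$
Under $\mathbb P_x$, it is centered Gaussian. By (2.1), its covariance and $R$ solve the same linear equation with the same initial value, so $\hat y$ is calibrated. The pair $(\nu,\widetilde W)$ is a Wiener process in the filtration generated by $x$, $\widetilde W$ and $\hat y_0$. Hence (3.4) is a local martingale with bracket $\int Q\,dt$.

**(b)** On $\mathcal E$, continuity provides a rational vector $v$ and a rational interval $J$ on which $|K^\top v|>|(\Sigma^y)^\top v|$. There are countably many choices, so we fix one.

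Let $Z$ be the inner product of $v$ with (3.4), restarted at the left end of $J$. Put $X=v^\top\hat y$ and $m=v^\top\mu$. The functions $|K^\top v|$ and $|(\Sigma^y)^\top v|$ are $1/3$-Hölder. Lemma 6.3 gives
$$\liminf_n\|m-\mathbb E_xZ\|_n\ge\lim_n\big(\|m\|_n-\mathbb E_x\|Z\|_n\big)=\sqrt{2/\pi}\int_J\big(|K^\top v|-|(\Sigma^y)^\top v|\big)dt>0 .$$
It also supplies the two boundedness hypotheses of Lemma 6.4. Hence the length of $X-Z$ on $J$ obeys (2.4). Since $|Y|\le|\hat y|+\operatorname{dist}(\hat y,Y)$, this length is at most
$$c\Big(\operatorname{dist}(\hat y,Y)+1+\int_0^T|\hat y|\,dt\Big).$$
The integral has finite conditional mean by calibration. Therefore $\operatorname{dist}(\hat y,Y)$ obeys (2.4).

**(c)** Use Theorem 3.1(a) with $\Theta=0$ and $D=Q^{1/2}$. Let $Y$ solve $dY=(\Lambda^yY+f^y)dt+Q^{1/2}d\widetilde W$ with $Y_0=\hat y_0$. Then $Y$ is a model run, and
$$\operatorname{dist}(\hat y,Y)\le\int_0^T|u|\,dt+\int_0^T|\Lambda^yY+f^y|\,dt.$$
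The first term has the required tail, and the second has finite conditional mean.

**(d)** With these coefficients, every process with the law of $y$ is a model run, so (b) gives necessity. Conversely, the martingale part of (3.5) has a deterministic bracket. By Lévy's characterization, it is Gaussian with independent increments and is independent of $\hat y_0$. Hence $\hat y$ has the law of $y$. ∎
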